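# ALTERNATING MINIMIZATION OF INTERFACE ENERGIES AND MOTION BY SQUARED MEAN CURVATURE IN DIMENSIONS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz, Gourion and Zabiba proposed an alternating minimization algorithm for interface energies with general surface tensions, based on a convex-concave splitting. We determine its sharp interface dynamics on a flat torus of dimension two or three. The surface tensions $\alpha_{ij}$ satisfy the strict triangle inequality, and the splitting parameter is fixed, positive and admissible. The limiting law is not mean curvature flow but $V=\frac9{64}\alpha_{ij}|H|H$, with Herring's condition at junctions. Along a subsequence, the iterates converge for all times to a varifold solution of this law with the sharp dissipation inequality. We assume neither convergence of the energies nor conditional negativity of the surface tensions. For well-prepared data, the whole family converges as long as there is a smooth solution with disjoint interfaces.

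## 1. Introduction

Let the torus $\Omega=\prod_{k=1}^d\mathbb R/L_k\mathbb Z$, $d\in\{2,3\}$, be divided into $N\ge2$ phases of finite perimeter, with characteristic functions $\chi=(\chi_1,\dots,\chi_N)$ and interfaces $\Gamma_{ij}$. The energy of this partition is
$$\mathcal I(\chi)=\sum_{i<j}\sigma_{ij}\mathcal H^{d-1}(\Gamma_{ij}),\qquad \sigma_{ij}=\tfrac12\alpha_{ij}.$$
The matrix $Q=(\alpha_{ij})$ is symmetric with zero diagonal, and we assume throughout that
$$\alpha_{ik}<\alpha_{ij}+\alpha_{jk}\qquad\text{whenever } j\notin\{i,k\}.\tag{1.1}$$
Let $\Delta_N$ be the simplex whose vertices are the basis vectors $\mathsf e_i$ of $\mathbb R^N$. Amstutz, Gourion and Zabiba [1] approximate $\mathcal I$ by
$$\mathcal I_\varepsilon(u)=\frac1{2\varepsilon}\int_\Omega u\cdot QL_\varepsilon u\,dx,\qquad L_\varepsilon=(1-\varepsilon^2\Delta)^{-1},\qquad u:\Omega\to\Delta_N.$$
They impose Neumann conditions, which on a box reduce to our setting by reflection.

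To minimize $\mathcal I_\varepsilon$, they write $Q=Q^-+Q^+$, dualize the concave and the convex part, and minimize alternately. If $Q$ is conditionally negative semidefinite, one can take $Q^+=0$ and obtain a thresholding scheme in the spirit of [6, 14]. For $N\ge5$ this property does not follow from (1.1). For the general case, [1, Section 8.1] proposes $Q^+=\gamma I$, where
$$\gamma>0,\qquad y\cdot Qy\le\gamma|y|^2\quad\text{whenever }\textstyle\sum_iy_i=0.\tag{1.2}$$
Without bulk terms, the algorithm then becomes the projected gradient method
$$u^{n+1}=\Pi_{\Delta_N}\big(u^n-\gamma^{-1}QL_\varepsilon u^n\big).\tag{1.3}$$

Dynamical problems are left open in [1, Section 10]. One might expect (1.3) to approximate mean curvature flow, as thresholding does with time step $\varepsilon^2$. We show that the convex part changes both the time scale and the equation. With time step $\varepsilon^3/\gamma$, the normal velocity and the mean curvature (the sum of the principal curvatures) are related by
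$$V_{ij}=m_{ij}|H_{ij}|H_{ij},\qquad m_{ij}=\frac9{64}\alpha_{ij}.\tag{1.4}$$

Under (1.1) and (1.2), Theorem 6.2 gives subsequential convergence, for all times and for every initial partition of finite perimeter, to a varifold solution of (1.4) with Herring's condition. Theorem 7.1 shows that a varifold solution coincides with any smooth solution with disjoint interfaces that has the same initial partition and energy.

Heuristically, the points crossed by an interface change phase gradually, at a rate proportional to their distance from the front. This creates a parabolic profile of width of order $\varepsilon^2\sqrt{|V|}$. The resulting lag has to balance the displacement of order $\varepsilon^2|H|$ caused by curvature.

For multiphase thresholding, convergence to mean curvature flow was proved by Laux and Otto [11, 12] and by Laux and Lelmi [10]. These works assume that $Q$ is conditionally negative definite and that no energy is lost in the limit. Unconditional results for other approximations of mean curvature flow appear in [5, 13]. Motion by powers of the mean curvature is studied for convex hypersurfaces in [15]. For two phases, nonlinear laws are obtained in [4] from minimizing movements that have the nonlinearity built in. To our knowledge, neither the sharp interface limit of (1.3) nor the existence of multiphase weak solutions of (1.4) was known.

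The proof has three ingredients.

1. The iterates may contain mixtures, in which the dissipation controls the force too weakly. We show that such regions are rare, by an isoperimetric inequality for the places where $u$ is not flat at scale $\varepsilon$. The use of the triangle inequality comes from Esedoḡlu and Otto [6]. Testing a stress tensor with an optimal transport map is the idea behind Serre's compensated integrability [16]. Our tensor is not known to be pointwise nonnegative, and we replace this property by a commutator estimate for convex functions.
2. Hopf's lemma shows that mixtures do not transport the phases.
3. The constant in (1.4) is obtained by following each point through its change of phase, and by comparing the volume swept by the front with the mass exchanged.

The notion of solution is modelled on Hensel and Laux [8], and the uniqueness argument on [7, 8].

Section 2 collects elementary properties of the algorithm. Section 3 contains the isoperimetric inequality, and section 4 the estimates on forces and fluxes. The transition layer is analyzed in section 5. The two main theorems are proved in sections 6 and 7. The commutator estimate is given in the appendix.

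## 2. Preliminary: one iteration of the algorithm

We first check (1.3). In [1, Section 8.1] the auxiliary fields are updated to $v=L_\varepsilon u^n$ and $-\varepsilon\nabla v$. Since $-\varepsilon^2\Delta v=u^n-v$, the next iterate minimizes pointwise
$$u\cdot(Q-\gamma I)v+\tfrac\gamma2|u-u^n+v|^2.$$
Up to a constant this equals $u\cdot Qv+\frac\gamma2|u-u^n|^2$, which gives (1.3).

We assume that $\mathcal I_\varepsilon(u^0)$ is bounded and that $\varepsilon$ is small. Constants $c,C>0$ may depend on this bound and on $\Omega,Q,\gamma$. We set
$$\tau=1/\gamma,\qquad h=\tau\varepsilon^3,\qquad \Lambda=\varepsilon^{1-d}.$$

**In sections 2 to 5, lengths are measured in units of $\varepsilon$.** Functions are periodic on $\mathbb R^d$, and spatial integrals without a domain are taken over one period $\Omega/\varepsilon$. We divide the period into boxes with sides in $[1,2]$, called *cells*.

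The operator $L=(1-\Delta)^{-1}$ is the convolution with a positive kernel $\Phi$. Both $\Phi$ and $\nabla\Phi$ are integrable and decay exponentially. Moreover $\Phi(x)\le C/|x|$, and the one-dimensional marginals of $\Phi$ are $\frac12e^{-|s|}$. We write
$$v=Lu,\qquad\zeta=Qv,\qquad g_l=\zeta_l-\min_k\zeta_k,$$
and we let $\iota(x)$ be the first index with $g_\iota(x)=0$. The functions $v$ are uniformly bounded in $C^{1,1/2}$. Weak-$*$ convergence of $u$ implies $C^1_{\rm loc}$ convergence of $v$.

For $u=u^n$, define
$$z=u^{n+1}-u^n,\qquad q=-\zeta\cdot z,\qquad\omega_{lk}=\frac{z_l^-z_k^+}{\sum_jz_j^+},$$
with $\omega_{lk}=0$ if $z=0$. Thus $\omega_{lk}$ is the mass passing from phase $l$ to phase $k$, and
$$z=\sum_{l,k}\omega_{lk}(\mathsf e_k-\mathsf e_l),\qquad q=\sum_{l,k}\omega_{lk}(\zeta_l-\zeta_k).$$

**Lemma 2.1.** *At every point,*
$$|z|^2\le\tau q,\qquad\omega_{lk}\le\tfrac\tau2(\zeta_l-\zeta_k)^+,\qquad\omega_{lk}g_l\le q,\qquad u_lg_l^2\le Cq,\tag{2.1}$$
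$$z_\iota\ge\min\Big(1-u_\iota,\ \tfrac\tau2\min_{l\ne\iota}g_l\Big).\tag{2.2}$$

*Proof.* The first bound follows from the variational inequality of the projection. The Lagrange conditions give $z_l=\max(-u_l,z_\iota-\tau g_l)$ and $z_\iota=\max_lz_l\ge0$. If $z_l<0<z_k$, then
$$2\omega_{lk}\le z_k-z_l\le\tau(\zeta_l-\zeta_k).$$
This is the second bound. It shows that every term in the sum for $q$ is nonnegative, so $\omega_{lk}g_l\le\omega_{l\iota}g_l\le q$. If $z_l=-u_l$, we deduce $u_lg_l\le Nq$. Otherwise $\tau g_l=z_\iota-z_l\le2|z|$. Both cases give the last bound in (2.1).

For (2.2), if $z_l=-u_l$ for all $l\ne\iota$, then $z_\iota=1-u_\iota$. If $z_l>0$ for some $l\ne\iota$, then $z_\iota\ge\tau g_l$. In the remaining case some $l\neq\iota$ satisfies $z_\iota\ge-z_l=\tau g_l-z_\iota$. □

The rescaled energy is $\mathcal J(u)=\frac12\int u\cdot\zeta=\Lambda\mathcal I_\varepsilon(u)$. By (1.2), (2.1) and the operator bounds $0\le L\le1$,
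$$\mathcal J(u^n)-\mathcal J(u^{n+1})\ge\int q-\frac1{2\tau}\int z\cdot Lz\ge\frac12\int q.\tag{2.3}$$
Hence the numbers $W_n$ defined by
$$\int q^n=h\Lambda W_n\qquad\text{satisfy}\qquad\sum_nhW_n\le C.\tag{2.4}$$

Set $a(x,y)=u(x)\cdot Qu(y)$. This function satisfies the triangle inequality, because
$$\operatorname{def}(x,p,y):=a(x,p)+a(p,y)-a(x,y)=\sum_{i,j,k}u_i(x)u_j(p)u_k(y)(\alpha_{ij}+\alpha_{jk}-\alpha_{ik}).\tag{2.5}$$

Fix $c_0\in(0,\frac14)$ so small that $v_i\ge1-c_0$ implies $\zeta_l-\zeta_i\ge c$ for all $l\neq i$. The *transition zone* is
$$Z=\{\max_iv_i\le1-c_0\}.$$
Outside $Z$, the index $\iota$ is locally constant and $1-u_\iota\le Cq$.

**Lemma 2.2.** *For every iterate, $Z$ meets at most $C\Lambda$ cells, and*
$$\int a(x,x+y)\,dx\le C(1+|y|)\Lambda,\qquad\int\Big(|u-v|+|\nabla v|+\sum_iv_i(1-v_i)\Big)\le C\Lambda.$$

*Proof.* The first integral is an even subadditive function of $y$, and its integral over $B_2$ is at most $C\mathcal J(u)$. This gives the first bound. The second follows from $|u(x)-u(y)|\le Ca(x,y)$, $\int_{\mathbb R^d}\nabla\Phi=0$ and $\sum_iu_i(1-v_i)\le Cu\cdot\zeta$. Finally, $\sum_iv_i(1-v_i)\ge c_0/2$ on a ball of fixed radius around each point of $Z$. □

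A *flat configuration* equals $\mathsf e_i$ on $\{x\cdot\nu<s\}$ and $\mathsf e_j$ on $\{x\cdot\nu>s\}$, where $i\ne j$ and $|\nu|=1$. For such a configuration, $f=\zeta_j-\zeta_i$ vanishes on the separating hyperplane, and
$$\nabla f=-\alpha_{ij}e^{-|x\cdot\nu-s|}\nu,\qquad g_k\ge c\quad\text{for }k\notin\{i,j\}.\tag{2.6}$$
Indeed, $g_k$ is affine in $v_i$ on $[0,\frac12]$ and on $[\frac12,1]$, and it is positive at $0,\frac12,1$ by (1.1).

Let $\mathcal F$ be the compact family of flat configurations whose transition zone contains $0$. A point $x\in Z$ is *$\delta$-flat* if
$$\int_{\mathbb R^d}e^{-|y|}|u(x+y)-\bar u(y)|\,dy\le\delta\qquad\text{for some }\bar u\in\mathcal F.$$
We denote by $b_\delta$ the number of cells containing a point of $Z$ that is not $\delta$-flat.

## 3. Stress tensor and non-flat cells

### 3.1. Two identities

Let $r$ have density $re^{-r^2/2}$ on $(0,\infty)$. Given $r$, let $\xi$ and $\tilde\xi$ be independent centered Gaussian vectors with covariances $r^2I$ and $\frac34r^2I$. Let $s$ be an independent uniform variable on $(0,1)$, and put $w=(\frac12-s)\xi+\tilde\xi$. The vector $\xi$ has density $\Phi$.

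We use the stress tensor of Irving–Kirkwood type [9]
$$T(p)=(u\cdot\zeta)(p)\,I-\mathbb E\Big[\frac{\xi\otimes\xi}{2r^2}\,a\big(p-s\xi,\,p+(1-s)\xi\big)\Big].$$
It is bounded, and $\int|T|\le C\Lambda$ by Lemma 2.2. For a unit vector $e$, let $P_e=I-e\otimes e$ and
$$S_e(p)=\mathbb E\Big[\frac{(\xi\cdot e)^2}{2r^2}\operatorname{def}(x,p,x+\xi)\Big]\ge0,\qquad\text{where } x=p-s\xi-P_ew.$$
Finally, set
$$F=\sum_lu_l\nabla g_l,\qquad\Theta=\sum_lu_lg_l.$$

**Lemma 3.1.** *For $X\in W^{1,1}(\mathbb R^d;\mathbb R^d)$ and $\phi\in L^1(\mathbb R^d)$,*
$$\int_{\mathbb R^d}T:\nabla X=\int_{\mathbb R^d}(\Theta\operatorname{div}X+F\cdot X),\tag{3.1}$$
$$\int_{\mathbb R^d}\phi\,(e\cdot Te-S_e)=\mathbb E\int_{\mathbb R^d}\frac{(\xi\cdot e)^2}{2r^2}a\big(p-s\xi,p+(1-s)\xi\big)\big[\phi(p+P_ew)-\phi(p)\big]dp.\tag{3.2}$$
*Identity (3.1) also holds over one period for periodic $X$.*

*Proof.* Integrating $\nabla X$ along segments, the second term of $T$ contributes
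$$\frac12\iint\nabla\Phi(y-x)\cdot(X(y)-X(x))\,a(x,y)\,dx\,dy=\int_{\mathbb R^d} X\cdot\sum_lu_l\nabla\zeta_l.$$
Subtracting the integral of $\operatorname{div}(X\min_k\zeta_k)$, which is zero, gives (3.1).

Under the probability weighted by $(\xi\cdot e)^2/r^2$, and given $r$, each of $s\,\xi\cdot e$ and $(1-s)\xi\cdot e$ is Gaussian with variance $r^2$. Therefore
$$p-x=s(\xi\cdot e)e+P_e(\xi/2+\tilde\xi),\qquad x+\xi-p=(1-s)(\xi\cdot e)e+P_e(\xi/2-\tilde\xi)$$
both have density $\Phi$. So the two positive terms in $S_e(p)$ add up to $(u\cdot\zeta)(p)$. Translating $p$ by $P_ew$ in the negative term gives (3.2). □

The same formulas, restricted to $r\in[1,2]$, show that for every $R>0$
$$S_e(p)\ge c_R\iint_{\{x,y\in B_R(p)\,:\ x\cdot e<p\cdot e<y\cdot e\}}\big((y-x)\cdot e\big)\operatorname{def}(x,p,y)\,dx\,dy.\tag{3.3}$$

### 3.2. Rigidity

Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\varpi=\langle\cdot\rangle^{-d-2}$, so that $\varpi(x+y)\le C\langle y\rangle^{d+2}\varpi(x)$. Define
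$$\bar S_e=\varpi^3*S_e,\qquad\Psi_x(y)=\int_{\mathbb R^d}\varpi^3(p-x)\,a(p,p+y)\,dp,\qquad\Psi^*(x)=\sup_{|y|\le1}\Psi_x(y).$$
By the triangle inequality, $\Psi_x(\sum y_k)\le C\sum\Psi_x(\pm y_k)$ for any choice of signs, provided the partial sums stay in $B_3$. In the same way,
$$\Psi_x(y)\le C\langle y\rangle^{3d+7}\Psi^*(x),\qquad\Psi^*(x)\le C\int_{B_2}\Psi_x(y)\,dy,\qquad\int\Psi^*\le C\Lambda.\tag{3.4}$$

The second part of the next lemma is an elementary relative of the classification of monotone sets in [3].

**Lemma 3.2.**

(i) *For all unit vectors $e,e'$, we have $|P_{e'}e|^2\,\Psi^*\le C(\bar S_e+\bar S_{e'})$.*

(ii) *If $x\in Z$ is not $\delta$-flat, then $\bar S_e(x)\ge c_\delta>0$ for every $e$.*

*Proof.* (i) Since $S_{-e}=S_e$, we may assume that the angle $\theta$ between $e$ and $e'$ lies in $(0,\pi/2]$. Let
$$\mathcal W=\{y\in B_1:\ y\cdot e>0>y\cdot e'\}.$$
Take $y\in\mathcal W$ and $o\in B_1(p-4e-4e')$. The triple $(o,p,p+y)$ is increasing in the direction $e$, and $(o,p+y,p)$ is increasing in the direction $e'$. In both cases the total increase is at least $3$. The two defects add up to $2a(p,p+y)$, so (3.3) yields
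$$\int_{\mathcal W}\Psi_x\le C\big(\bar S_e(x)+\bar S_{e'}(x)\big).$$
If $|k|\le c\theta$, then $|\mathcal W\cap(\mathcal W-k)|\ge c\theta$. Writing $k=(y+k)-y$ and averaging over this set gives $\Psi_x(k)\le C\theta^{-1}\int_{\mathcal W}\Psi_x$. Every vector of length at most one is a sum of at most $C/\theta$ equal vectors of this kind. This proves (i).

(ii) Suppose that along a sequence $0\in Z$ is not $\delta$-flat and $\bar S_e(0)\to0$. We may assume that $e$ converges and that $u$ converges weakly-$*$. By (1.1), (2.5) and (3.3), the limit satisfies
$$u_i(x)u_j(p)u_k(y)=0\qquad\text{for }j\notin\{i,k\}$$
and almost all triples with $x\cdot e<p\cdot e<y\cdot e$.

Let $A_l$ be the set of $t$ such that $u_l$ does not vanish almost everywhere on $\{x\cdot e=t\}$. Choose $i$ with $A_i$ essentially unbounded below, and $k$ with $A_k$ essentially unbounded above. Then $|A_j|=0$ for $j\notin\{i,k\}$. Since $0\in Z$, we have $i\ne k$. The pattern $(i,k,i)$ is excluded, so $A_i$ lies below $A_k$ up to null sets.

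Thus the limit belongs to $\mathcal F$. It takes its values at vertices of the simplex, so the convergence is strong in $L^1_{\rm loc}$. This is a contradiction. □

### 3.3. An isoperimetric inequality

**Theorem 3.3.** *For every $\delta>0$ and every iterate,*
$$b_\delta^{\,1-1/d}\le C_\delta\Big(\int(|F|+\Theta)+\varepsilon\Lambda\Big).$$

*Proof. Step 1.* Let $b=b_\delta\ge1$. Choose a non-flat point $x_k$ in each of the $b$ cells, with $|x_k|\le C/\varepsilon$. By Brenier's theorem [2], there is a convex function on $B_1$ whose gradient takes each value $x_k$ on a set of measure $|B_1|/b$. Its Legendre transform $\psi_0$ is convex and 1-Lipschitz on $\mathbb R^d$, and $|\partial\psi_0(x_k)|\ge|B_1|/b$. Radial derivatives of a convex function increase, so
$$\Delta\psi_0(\bar B_1(x_k))\ge\int_{\mathbb S^{d-1}}\sup_{p\in\partial\psi_0(x_k)}p\cdot e\;de\ge c\operatorname{diam}\partial\psi_0(x_k)\ge c\,b^{-1/d}.\tag{3.5}$$

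Diagonalize the Hessian measure as $D^2\psi_0(dy)=\int_{\mathbb S^{d-1}}e\otimes e\,\lambda(dy,de)$, with $\lambda\ge0$. For $\ell\ge1$, let $\eta$ be the probability density proportional to $\varpi(\cdot/\ell)$, and set
$$\psi=\eta*\psi_0,\qquad\lambda_p(de)=\int_{y\in\mathbb R^d}\eta(p-y)\,\lambda(dy,de),\qquad\rho(p)=\min_{|\bar e|=1}\int|P_{\bar e}e|^2\lambda_p(de).\tag{3.6}$$
The mass of $\lambda_p$ is $\Delta\psi(p)\le C$. We have $\lambda_{p+y}\le C\langle y\rangle^{d+2}\lambda_p$, and the same bound holds for $\rho$. In this step and the next, constants are independent of $\ell$.

*Step 2.* Let $\varphi(p)=\varpi(\varepsilon p)$ and
$$\mathcal M=\int_{\mathbb R^d}\varphi(p)\int S_e(p)\,\lambda_p(de)\,dp.$$
Apply (3.2) to $\phi=\varphi\,\eta(\cdot-y)$ and integrate with respect to $\lambda$. The increment of $\eta$ is estimated by Lemma 9.1. The increment of $\varphi$ is at most $C\varepsilon\langle w\rangle^{d+3}\varphi(p)$. Since $|\xi|/r$, $\xi$ and $w$ have finite moments of every order, (3.4) gives
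$$\int_{\mathbb R^d}\varphi\,T:D^2\psi\ge\mathcal M-\frac C\ell\int_{\mathbb R^d}\varphi\rho\Psi^*-C\varepsilon\Lambda.\tag{3.7}$$

Since $\langle\cdot\rangle^{2d+4}\varpi^3$ is integrable, we also have
$$\mathcal M\ge c\int_{\mathbb R^d}\varphi(x)\int\bar S_e(x)\,\lambda_x(de)\,dx.\tag{3.8}$$
Integrating Lemma 3.2(i) against $\lambda_x\otimes\lambda_x$ shows that the inner integral is at least $c\rho(x)\Psi^*(x)$. We can therefore fix $\ell$ so that the right-hand side of (3.7) is at least $\mathcal M/2-C\varepsilon\Lambda$.

*Step 3.* The quantities $\varphi$, $\bar S_e$ and $\lambda_x$ vary by bounded factors on unit balls. Hence (3.5), (3.8) and Lemma 3.2(ii) give $\mathcal M\ge c_\delta b^{1-1/d}$. On the other hand, (3.1) with $X=\varphi\nabla\psi$ bounds the left-hand side of (3.7) by $C\int(|F|+\Theta)+C\varepsilon\Lambda$. □

## 4. Estimates on forces and fluxes

### 4.1. Forces

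By (2.6), we can fix $\delta_0>0$ such that every cell $K$ containing a $\delta_0$-flat point satisfies
$$|K\cap\{0<g_l<\theta\}|\le C\theta\qquad\text{for all } l\text{ and all }\theta>0.$$

**Lemma 4.1.** *For every cell $K$,*
$$\int_K(|F|+\Theta)\le C\Big(\int_Kq\Big)^{1/4}.$$
*The exponent can be replaced by $1/3$ if $K$ contains a $\delta_0$-flat point, and by $1$ if $K\cap Z=\emptyset$.*

*Proof.* Let $D=\int_Kq\le C$. By (2.1), $\int_K\Theta\le CD^{1/2}$. The last assertion follows from $1-u_\iota\le Cq$.

Suppose that $K$ contains a $\delta_0$-flat point. Since $\nabla g_l=0$ almost everywhere on $\{g_l=0\}$, we have $\int_K|F|\le C(\theta+D\theta^{-2})$. We take $\theta=D^{1/3}$.

In general, $f=\zeta_l-\zeta_k$ has bounded gradient and Laplacian. Testing $\Delta f$ with a cutoff function times the truncation of $f$ at $\pm\theta$ gives $\int_{K\cap\{|f|\le\theta\}}|\nabla f|^2\le C\theta$. The same bound follows for $g_l$. Apply the Cauchy–Schwarz inequality on $\{g_l\le\theta\}$ and on each set $\{2^j\theta<g_l\le2^{j+1}\theta\}$, using $u_lg_l^2\le Cq$. We get
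$$\int_Ku_l|\nabla g_l|\le C\theta^{1/2}+CD^{1/2}\theta^{-1/2},$$
and we take $\theta=D^{1/2}$. □

The next statement is the reason for the restriction $d\le3$.

**Proposition 4.2.** *There exist $\delta_\varepsilon\to0$ such that $b_{\delta_\varepsilon}\le\varepsilon^{2/5}\Lambda$ at every step with $W_n\le\varepsilon^{-1/10}$.*

*Proof.* Fix $\delta\le\delta_0$ and let $y=\varepsilon^db_\delta\le C\varepsilon$. Theorem 3.3, Lemma 4.1 and Hölder's inequality give
$$y^{2/3}\le y^{1-1/d}\le C_\delta\big(\varepsilon+\varepsilon^3W_n+\varepsilon W_n^{1/3}+y^{3/4}W_n^{1/4}\big).$$
Since $y^{1/12}W_n^{1/4}\le C\varepsilon^{1/12-1/40}$, the last term can be absorbed for small $\varepsilon$. Thus $y\le C_\delta\varepsilon^{29/20}$, that is, $b_\delta\le C_\delta\varepsilon^{9/20}\Lambda$. It remains to let $\delta$ tend to zero slowly enough. □

### 4.2. Fluxes

Set $\pi_i(x)=\int_{B_1(x)}(1-u_i)$ and $D(x)=\int_{B_1(x)}q$.

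**Lemma 4.3.** *There is $\delta_1\in(0,|B_1|/4)$ such that $\pi_i(x)+D(x)\le3\delta_1$ implies $\int_{B_1(x)}|z_i|\le CD(x)^{2/3}$.*

*Proof.* Let $f=\zeta_l-\zeta_i$ with $l\ne i$. We claim that $|f|+|\nabla f|\ge c$ on $\bar B_1(x)$ if $\delta_1$ is small. Otherwise, compactness and (2.1) produce a limit with $u=\mathsf e_i$ and $g_i=0$ on the ball. For this limit, $f\ge0$ and $-\Delta f+f=\alpha_{li}>0$ in the ball, while $f$ and $\nabla f$ vanish at a point of its closure. This contradicts the strong maximum principle or Hopf's lemma.

The claim and the $C^{1,1/2}$ bound give $|B_1(x)\cap\{|f|<\theta\}|\le C\theta$. By Lemma 2.1,
$$\omega_{li}+\omega_{il}\le\tau\theta\mathbf 1_{\{|f|<\theta\}}+q/\theta.$$
We integrate and take $\theta=D(x)^{1/3}$. □

Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to $1$ on $[0,\delta_1/2]$ and to $0$ on $[\delta_1,\infty)$. Define $\tilde\chi_i^n=\beta(\pi_i^n)$. Lemma 2.2 gives $\int|\tilde\chi^n-u^n|\le C\Lambda$. Moreover,
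$$|\tilde\chi^{n+1}-\tilde\chi^n|\le CD^n+C(D^n)^{2/3}\mathbf 1_{\{\operatorname{dist}(\cdot,Z^n)\le1\}}.\tag{4.1}$$
To see this, we may assume that $D^n(x)$ is small. Since $|\pi_i^{n+1}-\pi_i^n|\le C(D^n)^{1/2}$, a change of $\tilde\chi_i(x)$ requires $\delta_1/4\le\pi^n_i(x)\le2\delta_1$, so Lemma 4.3 applies. Also $B_1(x)$ must meet $Z^n$, since otherwise $\pi_i^n(x)$ would be within $CD^n(x)$ of $0$ or of $|B_1|$.

## 5. The transition layer

### 5.1. Blocks of iterations

Let $M=\lceil\varepsilon^{-11/10}\rceil$. After fewer than $M$ initial steps, we group the steps into consecutive blocks $B=\{n_0,\dots,n_0+M-1\}$. By (2.4), we can choose the starting step so that
$$\sum_BMhW_{n_0}\le C.\tag{5.1}$$
A block is *quiet* if $W_{n_0}$ and the average of $W_n$ over the block are both at most $\varepsilon^{-1/10}$. If each step lasts a time $h$, the steps outside quiet blocks have total duration $O(\varepsilon^{1/10})$.

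Fix a quiet block. A cell $K$ is *exceptional* if it is counted in $b_{\delta_\varepsilon}$ at step $n_0$, or if $\sum_{n\in B}\int_K|z^n|\ge\varepsilon^{1/10}$. In the second case $\sum_{n\in B}\int_Kq^n\ge c\varepsilon^{1/5}/M$, which happens for at most $C\varepsilon^{1/2}\Lambda$ cells.

Put $R=|\log\varepsilon|^2$, and let $\mathcal O$ be the set of points at distance more than $R$ from the exceptional cells. Choose $\vartheta$ with values in $[0,1]$ and $|\nabla\vartheta|\le1/R$, equal to $0$ within distance $2R$ of these cells and to $1$ beyond distance $3R$. By Proposition 4.2,
$$\{\vartheta<1\}\text{ meets at most }\varepsilon^{3/8}\Lambda\text{ cells.}\tag{5.2}$$

The construction has the following consequence.

**(F)** Around each point of $Z^{n_0}\cap\mathcal O$, the iterates $u^n$, $n_0\le n\le n_0+M$, are $o(1)$-close in $L^1_{\rm loc}$ to one element of $\mathcal F$. The functions $v^n$ are correspondingly close in $C^1_{\rm loc}$. On $\mathcal O\setminus Z^{n_0}$, the index $\iota$ does not depend on $n$, and $g_l^n\ge c$ for $l\ne\iota$.

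Here and below, $o(1)$ is uniform with respect to the block, the step and the point.

Let $Z_{ij}=Z_{ji}$ be the part of $Z^{n_0}\cap\mathcal O$ where the flat configuration involves the phases $i$ and $j$. By (F), the distance between parts corresponding to different pairs tends to infinity. On $Z_{ij}$ define
$$f^n=\zeta_j^n-\zeta_i^n,\qquad\nu_{ij}=-\frac{\nabla f^{n_0}}{|\nabla f^{n_0}|},$$
and set
$$\Sigma_{ij}=Z_{ij}\cap\{f^{n_0}=0\},\qquad U_{ij}^n=Z_{ij}\cap\{0<f^n\le\sqrt\varepsilon\}.$$
The set $U^n_{ij}$ is the layer in which phase $i$ replaces phase $j$.

A point of $\mathcal O$ with $0<g_l^n\le\sqrt\varepsilon$ belongs to $U^n_{\iota l}$. Hence (2.1) and (2.6) give, almost everywhere in $\mathcal O$,
$$F=-\sum_{i\ne j}\mathbf 1_{U_{ij}}u_j\big(\alpha_{ij}\nu_{ij}+o(1)\big)+O(q/\varepsilon),\tag{5.3}$$
$$z=\sum_{i\ne j}\mathbf 1_{U_{ij}}\omega_{ji}(\mathsf e_i-\mathsf e_j)+O(q/\sqrt\varepsilon).\tag{5.4}$$
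We also have $|Z_{ij}\cap\{|f^n|\le\varepsilon\}|\le C\varepsilon\Lambda$. Using (2.1) outside this set, we obtain
$$\frac1\varepsilon\int_{Z_{ij}\cap\{f^n>0\}}(1-u_i^n)+\frac1{\varepsilon^2}\int_{U^n_{ij}}\omega_{ji}^n\le C\Lambda(1+W_n).\tag{5.5}$$

### 5.2. Limit measures

Write $\sum'$ for $\frac h\Lambda\sum_{B\text{ quiet}}\sum_{n\in B}$. Given $\varphi\in C_c([0,\infty)\times\Omega\times\mathbb S^{d-1})$, put $\phi(x)=\vartheta(x)\varphi(n_0h,\varepsilon x,\nu_{ij}(x))$ on $Z_{ij}$. By (5.5), the four expressions below define locally bounded measures. Along a subsequence they converge:
$$\sum{}'\int_{\Sigma_{ij}}\phi\,d\mathcal H^{d-1}\to\mu_{ij}(\varphi),\qquad\qquad\sum{}'\frac2\varepsilon\int_{U_{ij}^n}\phi\,u_j^n\to\mathsf H_{ij}(\varphi),$$
$$\sum{}'\frac1{\tau\varepsilon^2}\int_{U_{ij}^n}\phi\,\omega^n_{ji}\to\mathsf C_{ij}(\varphi),\qquad\qquad\sum{}'\frac1{\tau\varepsilon^3}\int_{U_{ij}^n}\phi\,q^n\to\mathsf D_{ij}(\varphi).$$
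They represent area, curvature, flux and dissipation. The map $\nu\mapsto-\nu$ sends $\mu_{ij}$ to $\mu_{ji}$.

For $k\in C_c([0,\infty))$, the coarea formula gives
$$\sum{}'\frac1\varepsilon\int_{U^n_{ij}}\phi\,k(f^n/\varepsilon)\to\frac{\mu_{ij}(\varphi)}{\alpha_{ij}}\int_0^\infty k.\tag{5.6}$$
Indeed, localize by a partition of unity at unit scale. Only $O(\Lambda)$ of its elements meet $Z_{ij}$. On each of them, (F) shows that $\Sigma_{ij}$ and the relevant level sets of $f^n$ are $o(1)$-close in $C^1$ to the same hyperplane, and that $|\nabla f^n|=\alpha_{ij}+o(1)$ on these level sets.

From now on, a test function $\psi(t,x)$ is evaluated at $(n_0h,\varepsilon x)$ on the block $B$.

**Lemma 5.1.** *For $\psi\in C_c([0,\infty)\times\Omega)$,*
$$\sum{}'\int\psi\,\frac{u\cdot\zeta}2\to\sum_{i<j}\sigma_{ij}\int\psi\,d\mu_{ij},\qquad\sum{}'\int\psi\nabla v_i\to-\sum_{j\ne i}\int\psi\,\nu\,d\mu_{ij},$$
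$$\sum{}'\int\psi\,T\to\sum_{i<j}\sigma_{ij}\int\psi\,(I-\nu\otimes\nu)\,d\mu_{ij}.$$

*Proof.* Let $Y$ be one of the three densities. For a flat configuration, $Y$ decays exponentially away from the hyperplane. Its integral along a normal line is $\sigma_{ij}$, $-\nu$ or $\sigma_{ij}(I-\nu\otimes\nu)$, respectively. For $T$ this follows from
$$\mathbb E|\xi\cdot\nu|=1,\qquad\mathbb E\big[r^{-2}|\xi\cdot\nu|\,\xi\otimes\xi\big]=I+\nu\otimes\nu.$$
Let $\bar Y$ be the measure with these surface densities on the corresponding sets $\Sigma_{ij}$. Since $Y$ is bounded, (5.2) allows us to replace $\psi$ by $\vartheta\psi$.

Let $\eta_\rho$ be a standard mollifier of fixed large radius $\rho$. Both $Y$ and $\bar Y$ have mass $O(\Lambda)$, and $\vartheta\psi$ varies by $o(1)$ over the distance $\rho$. It therefore suffices to estimate $\int_{\{\vartheta>0\}}|\eta_\rho*(Y-\bar Y)|$.

Consider first the points within distance $2\rho$ of $Z^{n_0}$. By (F), the integrand is at most $C\rho^{-2}+o(1)$ there. Also by (F), each ball of radius $\rho$ centered in $Z^{n_0}\cap\mathcal O$ contains a volume at least $c\rho^{d-1}$ of $Z^{n_0}$. By a covering argument, the points in question fill a volume at most $C\rho\Lambda$.

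At the other points $\eta_\rho*\bar Y=0$. For every $l$ we have $|Y|\le\mathsf k*(1-u_l)$, where $\mathsf k$ is a fixed finite measure with exponential tails. On a ball contained in $\mathcal O\setminus Z^{n_0}$, one index $l$ satisfies $1-u_l\le Cq$. These points therefore contribute at most $Ce^{-c\rho}\Lambda+Ce^{-cR}\varepsilon^{-d}+C\int q$.

We apply $\sum'$, let $\varepsilon\to0$, and then let $\rho\to\infty$. □

### 5.3. Sharp inequalities

**Lemma 5.2.** *For every $\theta>0$,*
$$\theta\,\mathsf C_{ij}\le\mathsf D_{ij}+\frac{\theta^3}{12\alpha_{ij}}\mu_{ij}.$$

*Proof.* On $U_{ij}^n$, (2.1) gives $\theta\varepsilon\,\omega_{ji}\le q+\frac\tau2f^n(\theta\varepsilon-f^n)^+$. Apply (5.6) with $k(s)=\frac12s(\theta-s)^+$. □

We next compare the volume swept by the front with the mass exchanged. Let
$$G^n=Z_{ij}\cap\{f^n\le0<f^{n+1}\}.$$

**Lemma 5.3.** *If $\varphi\ge0$, then $\displaystyle\limsup_{\varepsilon\to0}\sum{}'\frac1{\tau\varepsilon^2}\int_{G^n}\phi\le\mathsf C_{ij}(\varphi)$.*

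*Proof.* Let $f_s=(1-s)f^n+sf^{n+1}$. The coarea formula for the function $f^n/(f^n-f^{n+1})$ yields
$$\int_{G^n}\phi=\int_0^1\int_{Z_{ij}\cap\{f_s=0\}}\phi\,\frac{(f^{n+1}-f^n)^+}{|\nabla f_s|}\,d\mathcal H^{d-1}ds.$$
Since $f^{n+1}-f^n=L[(Qz)_j-(Qz)_i]$, this is at most $\int[(Qz)_j-(Qz)_i]^+\,\Xi$. Here, with the surfaces extended periodically,
$$\Xi(y)=\int_0^1\int_{Z_{ij}\cap\{f_s=0\}}\Phi(x-y)\frac{\phi(x)}{|\nabla f_s(x)|}\,d\mathcal H^{d-1}(x)\,ds.$$

By (F), these surfaces have area at most $C\rho^{d-1}$ in balls of radius $\rho\le1$. So the singularity and the tail of $\Phi$ are uniformly integrable on them, and $\Xi\le C$. We have three further estimates.

- Outside $\mathcal O$, $\Xi\le Ce^{-cR}\le\varepsilon^3$.
- On $Z_{kl}$ with $\{k,l\}\ne\{i,j\}$, $\Xi=o(1)$.
- On $U_{ij}^n$, $\Xi=\phi/(2\alpha_{ij})+o(1)$, because $\Phi$ has integral $\frac12$ over any hyperplane through $0$.

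By (5.4), in $\mathcal O$,
$$[(Qz)_j-(Qz)_i]^+\le2\alpha_{ij}\omega_{ji}\mathbf 1_{U_{ij}}+C\sum_{\{k,l\}\ne\{i,j\}}\omega_{lk}\mathbf 1_{U_{kl}}+Cq/\sqrt\varepsilon.$$
With (5.2) and (5.5), we conclude that
$$\int_{G^n}\phi\le\int_{U^n_{ij}}\phi\,\omega_{ji}+o(\varepsilon^2\Lambda)(1+W_n).\qquad\square$$

**Lemma 5.4.** *For every $\theta>0$,*
$$\mathsf H_{ij}\le\frac{2\theta}{3\alpha_{ij}}\mu_{ij}+\frac8{3\theta}\mathsf C_{ij}.$$

*Proof.* Fix $x\in Z_{ij}$ and put $y^n=1-u_i^n(x)\ge u^n_j(x)$. A *run* is a maximal interval of steps in $B$ on which $f^n(x)>0$. During a run, (2.2) gives
$$y^{n+1}\le\big(y^n-\tfrac\tau2\min(f^n,c)\big)^+.$$
Let $\lambda\in(0,1)$ and $t_\lambda=\theta\varepsilon\sqrt\lambda$. The steps with $y^n>1-\lambda$ form an initial segment of the run. Between the first and the last of them, $y^n$ decreases by less than $\lambda$. Hence
$$\sum_{\rm run}\min(f^n,t_\lambda)\,\mathbf 1_{\{y^n>1-\lambda\}}\le\frac{2\lambda}\tau+t_\lambda.$$
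The sum is zero if the run starts with $y^n\le1-\lambda$.

Use the identity $1=(1-f^n/t_\lambda)^++\min(f^n,t_\lambda)/t_\lambda$ and integrate in $\lambda$. Every run starts either at $n_0$, or at a step $n+1$ with $x\in G^n$. We obtain
$$\sum_{n\in B}y^n\mathbf 1_{\{f^n>0\}}\le\sum_{n\in B}k(f^n/\varepsilon)\mathbf 1_{\{f^n>0\}}+\Big(\frac4{3\tau\theta\varepsilon}+1\Big)\sum_{n\in B}\mathbf 1_{G^n}+\frac{C_\theta}\varepsilon y^{n_0}\mathbf 1_{\{f^{n_0}>0\}},$$
where
$$k(s)=\int_0^1\Big(1-\frac s{\theta\sqrt\lambda}\Big)^+d\lambda,\qquad\int_0^\infty k=\frac\theta3.$$
Multiply by $2h\phi/(\varepsilon\Lambda)$, with $\varphi\ge0$, integrate over $Z_{ij}$, and sum over the quiet blocks. The first two terms on the right are handled by (5.6) and Lemma 5.3. By (5.1) and (5.5), the last one contributes $O(1/(M\varepsilon))$, which tends to zero. □

**Proposition 5.5.** *We have $\mathsf C_{ij}=c_{ij}\mu_{ij}$ and $\mathsf H_{ij}=\kappa_{ij}\mu_{ij}$, with*
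$$m_{ij}\kappa_{ij}^2\le c_{ij},\qquad\mathsf D_{ij}\ge\sigma_{ij}m_{ij}^{-1/2}c_{ij}^{3/2}\,\mu_{ij}.$$

*Proof.* Letting $\theta\to\infty$ in Lemma 5.2 on $\mu_{ij}$-null sets gives $\mathsf C_{ij}\ll\mu_{ij}$. Lemma 5.4 then gives $\mathsf H_{ij}\ll\mu_{ij}$. Optimizing pointwise over rational $\theta$ yields
$$\mathsf D_{ij}\ge\tfrac43\alpha_{ij}^{1/2}c_{ij}^{3/2}\mu_{ij},\qquad\kappa_{ij}\le\tfrac83(c_{ij}/\alpha_{ij})^{1/2}.$$
These are the stated inequalities. □

## 6. Convergence of the algorithm

In the statements we return to the original units. The normal $\nu$ points from phase $i$ to phase $j$, and the mean curvature vector is $H_{ij}\nu$.

**Definition 6.1.** A map $\chi\in C([0,\infty);L^1(\Omega;\{\mathsf e_1,\dots,\mathsf e_N\}))$ is a *varifold solution* of (1.4) with initial energy $E_0$ if the following holds. For $i\ne j$ there are nonnegative Radon measures $\mu_{ij}=dt\otimes\mu_{ij}^t$ on $[0,\infty)\times\Omega\times\mathbb S^{d-1}$, and functions $V_{ij}\in L^{3/2}(\mu_{ij})$ and $H_{ij}\in L^3(\mu_{ij})$. The map $\nu\mapsto-\nu$ transforms $(\mu_{ij},V_{ij},H_{ij})$ into $(\mu_{ji},-V_{ji},-H_{ji})$. For all smooth $\psi$ and $X$ with compact support in $(0,\infty)\times\Omega$,
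$$\iint\chi_i\nabla\psi=\sum_{j\ne i}\int\psi\,\nu\,d\mu_{ij},\qquad\iint\chi_i\,\partial_t\psi=-\sum_{j\ne i}\int\psi\,V_{ij}\,d\mu_{ij},\tag{6.1}$$
$$\sum_{i<j}\sigma_{ij}\int\big[(I-\nu\otimes\nu):\nabla X+H_{ij}\,\nu\cdot X\big]\,d\mu_{ij}=0.\tag{6.2}$$
Finally, the energy $E(t)=\sum_{i<j}\sigma_{ij}\mu_{ij}^t(\Omega\times\mathbb S^{d-1})$ satisfies, for almost every $t$,
$$E(t)+\sum_{i<j}\sigma_{ij}\int_0^t\!\!\int\max\big(m_{ij}^{-1/2}|V_{ij}|^{3/2},\ m_{ij}|H_{ij}|^3\big)\,d\mu_{ij}\le E_0.\tag{6.3}$$

The maximum in (6.3) dominates $A(V)+A^*(H)$, where
$$A(V)=\tfrac23m^{-1/2}|V|^{3/2},\qquad A^*(H)=\tfrac13m|H|^3$$
are conjugate convex functions.

To interpret the definition, suppose that the $\mu_{ij}^t$ are the area measures of a smoothly evolving cluster, possibly with junctions, and that $E_0=\mathcal I(\chi(0))$. Then (6.1) identifies the velocity, while (6.2) identifies the curvature and imposes Herring's balance of forces. Consequently $E'=-\sum_{i<j}\sigma_{ij}\int V_{ij}H_{ij}\,d\mu_{ij}^t$. So (6.3) forces $A(V)+A^*(H)=VH$, which is (1.4).

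**Theorem 6.2.** *Let $d\in\{2,3\}$, assume (1.1), and fix $\gamma$ satisfying (1.2). Let $u_\varepsilon^0:\Omega\to\Delta_N$ satisfy $u_\varepsilon^0\to\chi^0$ in $L^1$ and $\mathcal I_\varepsilon(u_\varepsilon^0)\to E_0<\infty$. Define the iterates by (1.3), and set*
$$u_\varepsilon(t)=u_\varepsilon^{\lfloor\gamma t/\varepsilon^3\rfloor}.$$
*Every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon(t)\to\chi(t)$ in $L^1(\Omega)$, locally uniformly in $t\ge0$. The limit is a varifold solution of (1.4) with $\chi(0)=\chi^0$ and initial energy $E_0$. Moreover,*
$$\|\chi(t)-\chi(t')\|_{L^1}\le C|t-t'|^{1/3},$$
*and $\mathcal I_\varepsilon(u_\varepsilon(t))\to E(t)$ for almost every $t$.*

Any partition $\chi^0$ of finite perimeter is admissible, with $u^0_\varepsilon=\chi^0$ and $E_0=\mathcal I(\chi^0)$. This is the pointwise convergence of the energies; see [1, Theorem 3.3], and [6] for the periodic setting.

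*Proof.* We keep the rescaled notation of section 5.

*Step 1: compactness.* By Lemma 2.2, $v$ is bounded in $BV(\Omega)$ in the original units, and $u-v$ and $v_i(1-v_i)$ are $O(\varepsilon)$ in $L^1(\Omega)$. The same holds for $u-\tilde\chi$. By (4.1) and Hölder's inequality,
$$\varepsilon^d\int|\tilde\chi^{n+1}-\tilde\chi^n|\le Ch\big(\varepsilon W_n+W_n^{2/3}\big).\tag{6.4}$$
By (2.4), the sum of the right-hand side over any set of steps of total duration $t$ is at most $C(\varepsilon+t^{1/3})$. The Arzelà–Ascoli argument gives the convergence and the Hölder estimate.

By Helly's theorem, we may assume that the nonincreasing functions $\mathcal I_\varepsilon(u_\varepsilon(t))$ converge for every $t$ to a limit $E(t)$. Lemma 5.1 shows that the time marginal of $\sum_{i<j}\sigma_{ij}\mu_{ij}$ is $E(t)\,dt$. It also gives the first identity in (6.1). Define
$$V_{ij}(\nu)=c_{ij}(\nu)-c_{ji}(-\nu),\qquad H_{ij}(\nu)=\kappa_{ij}(\nu)-\kappa_{ji}(-\nu).$$

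*Step 2: velocity.* Since $Mh\to0$, summation by parts gives
$$\varepsilon^d\sum_n\int\psi\,(\tilde\chi_i^{n+1}-\tilde\chi_i^n)\to-\iint\chi_i\,\partial_t\psi.$$
By (6.4) we may discard the steps outside quiet blocks. By (4.1), (5.2) and Hölder's inequality, we may replace $\psi$ by $\vartheta\psi$. Put
$$k=-\int_0^1\beta'\big((1-s)\pi_i^n+s\pi_i^{n+1}\big)\,ds.$$
Then
$$\int\vartheta\psi\,(\tilde\chi_i^{n+1}-\tilde\chi_i^n)=\int z_i\;\mathbf 1_{B_1}*(\vartheta\psi k).$$
The convolution is bounded and supported in $\mathcal O$.

On $U_{ij}^n\cup U_{ji}^n$ the convolution equals $\vartheta\psi+o(1)$. Indeed, for a flat configuration through $0$, the function $\pi_i$ depends only on $s=x\cdot\nu$, and $\pi_i'(s)=\mathcal H^{d-1}(B_1\cap\{x\cdot\nu=s\})$. Hence
$$-\int_{B_1}\beta'(\pi_i)=\beta(0)-\beta(|B_1|)=1.$$
Since $\varepsilon^d=h/(\tau\varepsilon^2\Lambda)$, (5.4) and (5.5) give the second identity in (6.1).

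*Step 3: curvature.* Insert $X(n_0h,\varepsilon x)$ in (3.1), divide by $\varepsilon$, and apply $\sum'$. The left-hand side converges by Lemma 5.1. The term containing $\Theta$ tends to zero by Lemma 4.1. The same lemma and (5.2) give
$$\frac1{\varepsilon\Lambda}\int(1-\vartheta)|F|\le C\varepsilon^{1/32}W_n^{1/4}.$$
By (5.3) and (5.5), the remaining term converges to $-\sum_{i\ne j}\sigma_{ij}\int\nu\cdot X\,d\mathsf H_{ij}$. This is (6.2).

*Step 4: dissipation.* At a step of a quiet block, let $U=\bigcup_{i\ne j}U_{ij}^n$. This set has measure $O(\sqrt\varepsilon)$ in each cell, so $\|L\mathbf 1_U\|_\infty=o(1)$. Splitting $z=z\mathbf 1_U+z\mathbf 1_{U^c}$ and using Schur's test, we get
$$\frac12\int z\cdot Lz\le\|L\mathbf 1_U\|_\infty\int_U|z|^2+\int_{U^c}|z|^2.$$
Since $|z|^2\le\tau q$, (2.3) improves to
$$\mathcal J(u^n)-\mathcal J(u^{n+1})\ge(1-o(1))\int_Uq.$$
The energy does not increase at the other steps. Summing and passing to the limit gives
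$$E(t)+\sum_{i\ne j}\mathsf D_{ij}\big([0,t)\times\Omega\times\mathbb S^{d-1}\big)\le E_0.$$
By Proposition 5.5, both $|V_{ij}|$ and $m_{ij}H_{ij}^2$ are at most $\max(c_{ij}(\nu),c_{ji}(-\nu))$. The lower bound on $\mathsf D_{ij}$ in that proposition now gives (6.3), together with the integrability of $V_{ij}$ and $H_{ij}$. □

## 7. Consistency with smooth evolutions

We adapt the relative energy method of [7, 8] to the pair $A,A^*$.

**Theorem 7.1.** *Assume (1.1). Let $\chi^*$ be a smooth solution of (1.4) on $[0,t_*]$ whose interfaces are pairwise disjoint closed embedded hypersurfaces. Every varifold solution with $\chi(0)=\chi^*(0)$ and $E_0=\mathcal I(\chi^*(0))$ coincides with $\chi^*$ on $[0,t_*]$. For such data in Theorem 6.2, the whole family $u_\varepsilon$ converges to $\chi^*$ on this interval.*

*Proof.* Choose disjoint tubular neighborhoods of the interfaces $\Gamma_{ij}(t)$, $i<j$. In the tube of $\Gamma_{ij}$, let $s$ be the signed distance, positive in phase $j$. For every phase $k$, set there
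$$\xi_k=\tfrac12(\sigma_{kj}-\sigma_{ki})\,\varrho(s)\nabla s.$$
Here $\varrho$ is an even cutoff function supported inside the tube, with $\varrho(0)=1$ and $0\le\varrho(s)\le1-s^2$ in the tube. Extend $\xi_k$ by zero. Let $B$ be a smooth field equal to $-\partial_ts\,\nabla s$ in each tube.

Put $\xi_{kl}=(\xi_k-\xi_l)/\sigma_{kl}$ for $k<l$. This field equals $\varrho(s)\nabla s$ in the tube of $\Gamma_{kl}$. Elsewhere $|\xi_{kl}|\le1-c$, by (1.1). By (6.1), for almost every $t$,
$$\mathcal E(t):=\sum_{k<l}\sigma_{kl}\int(1-\xi_{kl}\cdot\nu)\,d\mu_{kl}^t=E(t)-\sum_k\int_\Omega\chi_k\operatorname{div}\xi_k.$$

We estimate $E(t)$ by (6.3). The last sum equals $E_0$ at $t=0$, and its evolution is given by (6.1). We then add two expressions that vanish. The first is (6.2) with $X=B$. The second is $\sum_{k<l}\int(Y_k-Y_l)\cdot\nu\,d\mu_{kl}^t$, where the fields
$$Y_k=(\operatorname{div}\xi_k)B+(\xi_k\cdot\nabla)B-(\operatorname{div}B)\xi_k-(B\cdot\nabla)\xi_k$$
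are divergence free. Writing $\xi=\xi_{kl}$, we use Young's inequalities
$$-V\operatorname{div}\xi-A(V)\le A^*(\operatorname{div}\xi),\qquad H\,B\cdot\nu-A^*(H)\le A(B\cdot\nu).$$
The result is $\mathcal E(t)\le\sum_{k<l}\sigma_{kl}\int_0^t\int\mathcal G_{kl}\,d\mu_{kl}$, with
$$\begin{aligned}\mathcal G_{kl}={}&\big[A^*(\operatorname{div}\xi)+A(B\cdot\nu)+(B\cdot\nu)\operatorname{div}\xi\big]+(1-\xi\cdot\nu)\operatorname{div}B\\&-\nu\cdot\big((\nu-\xi)\cdot\nabla\big)B-\nu\cdot\big(\partial_t\xi+(B\cdot\nabla)\xi\big).\end{aligned}$$

We claim that $\mathcal G_{kl}\le C(1-\xi\cdot\nu)$. Outside the tube of $\Gamma_{kl}$ this holds because $\mathcal G_{kl}$ is bounded. Inside the tube,
$$s^2+|\nu-\xi|^2+(1-\nu\cdot\nabla s)\le C(1-\xi\cdot\nu).$$
There $\partial_t\xi+(B\cdot\nabla)\xi=-(\nabla B)^{\mathsf T}\xi$ and $(\xi\cdot\nabla)B=0$. So the second line of $\mathcal G_{kl}$ equals $-(\nu-\xi)\cdot((\nu-\xi)\cdot\nabla)B$.

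Let $V^*$ and $H^*$ be the velocity and curvature at the nearest point of $\Gamma_{kl}$. Then $\operatorname{div}\xi=-H^*+O(s)$ and $B\cdot\nu=V^*\nabla s\cdot\nu$. The function $A$ is locally Lipschitz, $A^*$ is of class $C^2$, and $V^*=(A^*)'(H^*)$. Hence the bracket is at most $Cs^2+C(1-\nu\cdot\nabla s)$. This proves the claim.

Gronwall's lemma gives $\mathcal E=0$, so each $\mu^t_{kl}$ is concentrated over $\Gamma_{kl}(t)$. By (6.1), $\chi$ is locally constant in space-time away from the smooth interfaces. Continuity at $t=0$ gives $\chi=\chi^*$. □

**Example 7.2.** Start (1.3) from an embedded ball of phase $i$ and radius $r_0$, surrounded by phase $j$. Until extinction, the iterates converge to the concentric ball of radius $r(t)$, where
$$r(t)^3=r_0^3-\tfrac{27}{64}(d-1)^2\alpha_{ij}\,t,\qquad t=n\varepsilon^3/\gamma.$$

## 8. Conclusion

On tori of dimension two and three, under the strict triangle inequality and with a fixed admissible convex part $\gamma I$, the algorithm of [1] has the limiting law (1.4). It yields global varifold solutions with Herring's condition, including for surface tensions that are not conditionally negative. The splitting also has a definite cost. For data of bounded energy, (6.4) shows that $o(\varepsilon^{-3})$ iterations produce no macroscopic motion, whereas the time scale of thresholding is $\varepsilon^{-2}$ iterations.

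We have not proved that the limit varifolds are rectifiable or of multiplicity one, nor that solutions with junctions are unique. Bulk terms, volume constraints and spatial discretization are not treated.

## 9. Appendix

**Lemma 9.1.** *With the notation (3.6), for all $p,\xi,w\in\mathbb R^d$ and $\ell\ge1$,*
$$\Big|\int(\xi\cdot e)^2\big[\eta(p+P_ew-y)-\eta(p-y)\big]\lambda(dy,de)\Big|\le\frac C\ell|\xi|^2\langle w\rangle^{d+4}\rho(p),\tag{9.1}$$
*where $C$ depends only on $d$.*

*Proof.* Call a term *admissible* if it is bounded by the right-hand side of (9.1). Choose coordinates in which the vector $\bar e$ attaining $\rho(p)$ is the first basis vector. A prime denotes the component orthogonal to $\bar e$, so that $\rho(p)=\int|e'|^2\lambda_p(de)$. Subscripts on $\psi$ denote directional derivatives.

We have $|\nabla\eta|+|D^2\eta|\le C\eta/\ell$. Consider a derivative of $\psi$ of order three or four in unit directions, at least two of which are orthogonal to $\bar e$. We put those two derivatives on $\psi_0$ and the others on $\eta$. This shows that on $\bar B_{|w|}(p)$ such a derivative is bounded by
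$$C\ell^{-1}\langle w\rangle^{d+2}\rho(p).\tag{9.2}$$

Now
$$P_ew=w'-e_1\big[(w'\cdot e')\bar e+w_1e'\big]+O(|w||e'|^2),\qquad(\xi\cdot e)^2=\xi_1^2+O(|\xi|^2|e'|).$$
Expand $\eta$ at $p+w'-y$. The terms of order $|e'|^2$ are admissible after integration. Up to such terms, the integral in (9.1) equals
$$\psi_{\xi\xi}(p+w')-\psi_{\xi\xi}(p)-\xi_1^2\big[\psi_{11w'}+w_1\partial_1\Delta'\psi\big](p+w').$$
By (9.2), the term containing $\partial_1\Delta'\psi$ is admissible. By (9.2) and Taylor's formula, so is
$$\psi_{\xi\xi}(p+w')-\psi_{\xi\xi}(p)-\psi_{\xi\xi w'}(p+w').$$
What remains is
$$\psi_{\xi\xi w'}-\xi_1^2\psi_{11w'}=2\xi_1\psi_{1\xi'w'}+\psi_{\xi'\xi'w'},$$
evaluated at $p+w'$, and this is admissible by (9.2). □
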